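# Clique partitioning facets that cannot be covered: ±1 inequalities whose roots are far apart

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bandelt, Oosten, Rutten and Spieksma showed that a valid inequality for the clique partitioning polytope defines a facet if it can be suitably covered by facets belonging to subgraphs. We show how badly the converse fails. For every sufficiently large $n$ we construct a facet for $K_n$, with left-hand side coefficients $0,\pm1$, such that any two clique partitions on it differ on a fraction $1/2-o(1)$ of all edges. The constant $1/2$ is best possible, even for arbitrary coefficients. For this facet no proper subset of the edges qualifies as a member of a covering, and the facet cannot be lifted from a facet of any proper subgraph. The construction also gives facets of the cut cone.

*Keywords:* Polyhedral combinatorics; Facets; Lifting; Clique partitioning; Cut cone

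## 1. Introduction

The usual way to prove that an inequality defines a facet is to compare its *roots*, the feasible solutions that satisfy it with equality. One takes roots that agree almost everywhere and reads off a relation among a few coefficients. For clique partitioning, the covering theorem of Bandelt et al. [1] turns this into a general method: small facets are found inside the inequality and then glued together.

In this paper we ask whether some method of this kind could reach all facets, or at least all facets with coefficients $0,\pm1$. The answer is no. For all large $n$ there is such a facet for $K_n$ on which one has to move $n/2-o(n)$ vertices to get from any root to any other. Measured in edges, its roots are asymptotically as far apart as the roots of a facet can be. The construction is partly probabilistic, and we make no attempt to keep the threshold on $n$ small.

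The rest of this section gives the definitions and reviews earlier work. Section 2 contains the construction. In Section 3 we deduce that none of the lifting results of [1] produces these facets from a proper subgraph, and we show that the edge distance is optimal.

### 1.1. The problem

A *clique partition* of a graph $G=(V,E)$ is a partition of $V$ into cliques, where single vertices count as cliques. It is identified with the vector $x\in\{0,1\}^E$ marking the edges inside the cliques. The convex hull $P(G)$ of these vectors has dimension $|E|$.

Let $a^{\mathrm T}x\le a_0$ be valid for $P(G)$, let $D\subseteq E$, and let $V(D)$ be the set of ends of edges in $D$. Consider the clique partitions in which every used edge that meets $V(D)$ belongs to $D$. Over these, the maximum of $\sum_{e\in D}a_ex_e$ is the *load* of $D$, and the maximum of $\sum_{e\notin D}a_ex_e$ is its *residual* [1]. We call a proper subset $D$ of $E$ a *piece* if

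- its load is positive, and load and residual add up to $a_0$, and
- the inequality $\sum_{e\in D}a_ex_e\le \mathrm{load}(D)$ defines a facet of $P(V,D)$.

Call two pieces adjacent if they share an edge $e$ with $a_e\neq0$. The covering theorem [1, Theorem 2.9] states that $a^{\mathrm T}x\le a_0$ defines a facet if $E$ is the union of a connected family of pieces.

A piece $D$ with at least two edges yields two roots that agree outside $V(D)$. This leads to our question: how far apart can the roots of a facet be?

### 1.2. Related literature

The facial study of $P(K_n)$ goes back to Grötschel and Wakabayashi [8]. Facets are derived from smaller ones by zero-lifting in [1,3,4], by composition in [9], by covering in [1] and by patching in [13]. The recent characterization of chorded cycle facets [10] also compares roots that differ in the position of a single vertex. We know of no earlier family of facets, of $P(K_n)$ or of the cut cone, for which the least number of vertices moved between two roots was shown to be unbounded.

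We borrow several tools. For switching and for the link between cuts and quadratic functions see [2,5], and for the passage from cuts to partitions see [4]. Lemma 2.2 describes a perfect Delaunay polytope. Infinite series of these are known [7], and the connection with the cut polytope is discussed in [5,6]. We need a series with the standard norm and only a fixed number of congruences, so we construct one directly. Set systems given by graphs of polynomials, and cover-free conditions such as (M2) below, come from superimposed codes [11]. The random parity argument and Plotkin's averaging argument are classical in coding theory [12].

### 1.3. Notation

We write $u_j$ for a unit vector, $z(A)=\sum_{j\in A}z_j$, and $\|z\|$ for the Euclidean norm. Vectors are extended by zeros when their index set is enlarged. The set of edges leaving $S\subseteq V$ is $\delta(S)$. A *quadratic* is a real polynomial of degree at most 2. We put $\Delta_k\varphi(N)=\varphi(N+k)-\varphi(N)$ and $\Delta=\Delta_1$. Logarithms are natural, and all implied constants are absolute.

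## 2. Facets whose roots are far apart

**Theorem 2.1.** *There are numbers $\varepsilon_n=O(n^{-1/12}\log n)$ with the following property. For every sufficiently large $n$, the polytope $P(K_n)$ has a facet-defining inequality $a^{\mathrm T}x\le a_0$, with $a\in\{0,\pm1\}^E$ and $a_0=a(E)$, such that*

(i) *every root other than the partition $\{V\}$ consists of two cliques, each with at least $(\frac12-\varepsilon_n)n$ vertices;*

(ii) *two roots that induce the same partition on a set of more than $(\frac12+\varepsilon_n)n$ vertices are equal;*

(iii) *two distinct roots differ on at least $(\frac14-\varepsilon_n^2)n^2$ edges.*

*Moreover, $a^{\mathrm T}x\ge0$ defines a facet of the cut cone, the cone generated by the incidence vectors of the cuts of $K_n$.*

The idea is to give each vertex an integer vector, so that half of any signed sum of these vectors lies in a lattice coset of minimum norm 2. This yields a valid inequality whose coefficients are inner products, up to sign.

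Most vertices will be *leaves*, each attached to a *hub*. In a root, all but at most four leaves copy their hub. The hubs form binary counters, whose lowest digits record parity checks on the positions of the exceptional leaves. Hence any change flips about half of these digits, and their leaves with them.

### 2.1. A coset and its short vectors

A *coloured set* $I$ consists of four special elements $1,2,3,4$ and a disjoint union $R=R_1\cup\dots\cup R_4$. The elements of $R_p$ have colour $p$. Define

$$\begin{aligned}
\Lambda(I)&=\{z\in\mathbb Z^I : 3\mid z(R),\ \ z_p+z(R_p)+z(R)\text{ is even for }p=1,\dots,4\},\\
C(I)&=\{z\in\mathbb Z^I : 3\mid z(R),\ \ z_p+z(R_p)+z(R)\text{ is odd for }p=1,\dots,4\}.
\end{aligned}$$

Thus $C=-C$ is a coset of the lattice $\Lambda$, and $2C\subseteq\Lambda$. Call $z\in C$ *short* if $\|z\|^2=4$. The following vectors are short for all choices of signs:

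$$\pm u_1\pm u_2\pm u_3\pm u_4, \tag{1}$$

$$u_j-u_k\pm u_{p'}\pm u_{q'}\qquad (j\in R_p,\ k\in R_q,\ \{p,q,p',q'\}=\{1,2,3,4\}), \tag{2}$$

$$u_j+u_k+u_{k'}\pm u_p\qquad (j\in R_p;\ k,k'\in R_q;\ j,k,k'\text{ distinct};\ p=q\text{ allowed}). \tag{3}$$

**Lemma 2.2.** *Suppose that each colour occurs at least twice in $I$.*

(i) *Every $z\in C(I)$ satisfies $\|z\|^2\ge4$.*

(ii) *For $j\in R$, the vectors $z-u_j$ with $z$ short and $z_j=1$ affinely span $\mathbb R^{I\setminus\{j\}}$.*

(iii) *If each colour occurs at least three times, every quadratic vanishing on the short vectors is a multiple of $\|z\|^2-4$.*

**Proof.** (i) If $z(R)$ is even, each of the four sets $\{p\}\cup R_p$ carries a nonzero entry. If $z(R)$ is odd, then $|z(R)|\ge3$ and the sum of all entries is even. So $\|z\|^2$ is even and at least 3.

(ii) Say $j\in R_1$, and let $\lambda_0+\sum_{i\ne j}\lambda_iz_i$ vanish on these vectors. The free signs in (2) and (3) give $\lambda_1=\dots=\lambda_4=0$. Then (2) gives $\lambda_k=\lambda_0$ for $k\in R\setminus R_1$, and (3) with $k,k'\in R_2$ gives $3\lambda_0=0$. For $j'\in R_1\setminus\{j\}$ and $k\in R_2$, the short vector $u_k+u_j+u_{j'}+u_2$ gives $\lambda_{j'}=0$.

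(iii) Let $f$ be such a quadratic. Since $C=-C$, its linear part also vanishes on the short vectors, and is zero by (ii).

Interchanging two coordinates $j,j'$ of equal colour changes $f$ by
$$(z_j-z_{j'})\bigl(\lambda(z)+\alpha(z_j+z_{j'})\bigr),$$
where $\lambda$ is a linear form in the other coordinates. This difference vanishes on the short vectors. By (ii), applied to $I\setminus\{j'\}$, both $\lambda$ and $\alpha$ are zero. So $f$ is symmetric within each colour. With $k_p=z(R_p)$ and a symmetric matrix $Q$, it has the form

$$f=-\gamma+\sum_pA_pz_p^2+\sum_pB_p\sum_{j\in R_p}z_j^2+\sum_{p,q}Q_{pq}k_pk_q+\sum_{p<q}G_{pq}z_pz_q+\sum_{p,q}G'_{pq}z_pk_q .$$

The free signs in (1) give $G=0$. The free sign in (3) gives $G'_{pp}+2G'_{pq}=0$ for all $p,q$, so $G'=0$. Now (1) says $\sum_pA_p=\gamma$, while (2) and (3) say

$$B_p+B_q+Q_{pp}+Q_{qq}-2Q_{pq}=A_p+A_q\quad(p\ne q),$$
$$A_p+B_p+2B_q+Q_{pp}+4Q_{qq}+4Q_{pq}=\gamma\quad(\text{all }p,q).$$

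Taking $p=q$, and eliminating $Q_{pq}$ for $p\neq q$, we get

$$A_p+3B_p+9Q_{pp}=\gamma,\qquad(-A_p+3B_p+3Q_{pp})+(-2A_q+4B_q+6Q_{qq})=\gamma .$$

The second equation holds for all $p\ne q$, so neither bracket depends on its index. The vectors $(1,3,9)$, $(-1,3,3)$ and $(-2,4,6)$ are linearly independent. Hence $A_p$, $B_p$ and $Q_{pp}$ do not depend on $p$.

After subtracting a multiple of $\|z\|^2-4$ we have $A_p=0$, and so $\gamma=0$. Then $3B_p+9Q_{pp}=7B_p+9Q_{pp}=0$, and all coefficients vanish. □

### 2.2. Counters without hidden relations

We next show that suitable binary counters satisfy no quadratic equations beyond those implied by their definition.

Let $w\ge8$ be a power of two and put $2^\ell=32w$. Write $d_0(N),\dots,d_{\ell-1}(N)$ for the binary digits of $N\in[0,32w)$. Call a function *smooth* on an interval of integers if it agrees there with a polynomial of degree less than $w$.

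**Lemma 2.3.** (i) *If $\varphi=\sum_p\alpha_pd_p$ is smooth on $[8w-1,16w]$ and some $\alpha_p$ is zero, then all $\alpha_p$ are zero.*

(ii) *If a quadratic $f$ in the digits is smooth on $[8w-1,28w]$, then it agrees on all of $[0,32w)$ with a quadratic in $N$.*

**Proof.** (i) If $2^\nu$ is the largest power of two dividing $N+1$, then $\Delta\varphi(N)=\alpha_\nu-\sum_{p<\nu}\alpha_p$. This equals $\alpha_0$ at the $4w$ even numbers in $[8w-1,16w-1]$, and hence, by smoothness, on that whole interval. Every $\nu\in\{0,\dots,\ell-1\}$ occurs there. So $\alpha_\nu=2^\nu\alpha_0$ for all $\nu$.

(ii) Let $\pi$ be the polynomial of degree less than $w$. At each of the $2w$ multiples of 8 in $[8w,24w)$, the value of $\Delta_1\Delta_2\Delta_4\pi$ is a third difference of $f$ in the digits $d_0,d_1,d_2$, and so is zero. Therefore $\deg\pi\le2$.

Let $f'$ be the multilinear form of $f-\pi(\sum_p2^pd_p)$, and let $d,d'$ be the two top digits. The interval $[8w,24w)$ consists of all digit vectors with $d+d'=1$, and $f'$ vanishes there. Thus
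$$f'=(d+d'-1)\lambda+\gamma dd',$$
with $\lambda$ affine in the lower digits. On $[24w,28w]$ we have $d=d'=1$, and the lower digit vectors include zero and all unit vectors. So $\lambda$ is the constant $-\gamma$. Finally, $N=8w-1$ gives $\gamma=0$. □

Let $J$ be an index set with $|J|\ge2$, and let $M_j\subseteq\{1,\dots,\kappa\}$ for $j\in J$. Assume the following for all $j\ne k$.

**(M1)** $22w\le|M_j|\le24w$ and $|M_j\setminus M_k|\ge11w$.

**(M2)** Let $Z_{jk}$ consist of the $w$ smallest elements of $M_j\setminus M_k$. For all $i,i'\ne j$, at least five elements of $Z_{jk}$ lie outside $M_i\cup M_{i'}$.

Let $\xi$ be a vector of binary variables, consisting of *message bits* $m_1,\dots,m_\kappa$ and *digits* $d_{j,p}$ for $j\in J$ and $0\le p<\ell$. Define

$$\sigma_j(\xi)=\sum_p2^pd_{j,p}-m(M_j)-7w,\qquad X(s)=\{\xi:\sigma(\xi)=s\}.$$

Call $s\in\mathbb Z^J$ *admissible* if $|s_j|\le w/2$ for all $j$. In that case $X(s)$ has exactly one point for each $m\in\{0,1\}^\kappa$: counter $j$ holds the digits of $N_j=7w+s_j+m(M_j)$.

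**Lemma 2.4.** *Assume* (M1) *and* (M2), *and let $s$ be admissible.*

(i) *A quadratic vanishing on $X(s)$ agrees on all binary vectors with $\sum_j(\sigma_j-s_j)\lambda_j$, for some affine functions $\lambda_j$.*

(ii) *An affine function vanishing on $X(s)$ is a linear combination of the $\sigma_j-s_j$. For any variable $\xi_g$, an affine function vanishing on $\{\xi\in X(s):\xi_g=0\}$ is a linear combination of these and $\xi_g$.*

(iii) *Any two distinct variables take all four pairs of values on $X(s)$.*

**Proof.** Call a multilinear quadratic *reduced* if, for each $j$, it omits some digit $d_{j,p_j}$ altogether and also omits some product of two other digits of counter $j$. We claim that a reduced $f$ vanishing on $X(s)$ is zero.

Regard each monomial as a function of $m$ on $X(s)$. Let $\partial_Z$ be the iterated difference in the bits $m_i$, $i\in Z$. Suppose that $Z$ is $Z_{jk}$ with at most two elements removed. By (M2), a monomial without a digit of counter $j$ is independent of some bit in $Z$. So $\partial_Z$ annihilates it.

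Let $\beta_{pq}$ be the coefficient of $d_{j,p}d_{k,q}$, where $j\ne k$. Apply $\partial_{Z_{jk}}\partial_{Z_{kj}}$, and vary the remaining bits of $M_j\setminus M_k$ and $M_k\setminus M_j$. By (M1),

$$\sum_{p\ne p_j,\ q\ne p_k}\beta_{pq}\,\Delta^wd_p(N)\,\Delta^wd_q(N')=0\qquad\text{for all }N,N'\in[8w-1,15w].$$

By Lemma 2.3(i), any $\ell-1$ of the functions $\Delta^wd_p$ are linearly independent on this interval. So all $\beta_{pq}$ vanish.

The terms of $f$ involving counter $j$ now have the form $G+\sum_im_i\varphi_i$. Here $G$ is a quadratic without constant term and the $\varphi_i$ are linear forms, all in the digits of counter $j$.

- For $i\notin M_j$, take the difference in $m_i$ and apply $\partial_{Z_{jk}}$. This shows that $\varphi_i$ is smooth on $[8w-1,16w]$, so $\varphi_i=0$.
- For distinct $i,i'\in M_j$, compare $(m_i,m_{i'})=(1,0)$ with $(0,1)$ and apply $\partial_{Z_{jk}\setminus\{i,i'\}}$. In the same way, $\varphi_i=\varphi_{i'}$.

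Let $\varphi=\sum_p\alpha_pd_{j,p}$ be this common form. The terms in question equal $G+(N_j-7w-s_j)\varphi$, which is a quadratic in the digits. Applying $\partial_{Z_{jk}}$ shows that it is smooth on $[8w-1,28w]$. By Lemma 2.3(ii), it equals some $\pi_2N_j^2+\pi_1N_j+\pi_0$ on all digit vectors. Comparing coefficients of $d_{j,p}d_{j,q}$ gives

$$G_{pq}+2^p\alpha_q+2^q\alpha_p=2^{p+q+1}\pi_2\qquad(p\neq q).$$

Taking $q=p_j$ yields $\alpha_p=2^{p+1}\pi_2$ for $p\ne p_j$. Hence $G_{pq}=-2^{p+q+1}\pi_2$ for $p,q\ne p_j$. One of these coefficients is zero, so $\pi_2=0$ and $\varphi=0$. Now $G=\pi_1N_j+\pi_0$ omits a digit and has no constant term, so $G=0$. Thus $f$ involves only message bits, which are free. This proves the claim.

For (i), put $e_j=\sigma_j-s_j$. Replace each $d_{j,0}$ by $d_{j,0}-e_j$, which does not contain $d_{j,0}$, and pass to the multilinear form. On binary vectors this changes the quadratic by terms of the required form, and we also have
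$$(d_{j,0}-e_j)^2-(d_{j,0}-e_j)=e_j(e_j+1-2d_{j,0}).$$
The left-hand side contains $d_{j,1}d_{j,2}$, but neither $d_{j,0}$ nor any digit of another counter. Subtracting multiples of its multilinear form, for each $j$, makes the quadratic reduced. By the claim it is then zero.

For (ii), use the $e_j$ to eliminate one digit of each counter, and apply the claim. In the second case eliminate digits other than $\xi_g$, and also drop the term in $\xi_g$. If $\lambda$ is what remains, apply the claim to $(1-\xi_g)\lambda$.

For (iii), the indicator of a pair of values is a nonzero reduced quadratic. □

### 2.3. Hubs and leaves

Let $n$ be large. Choose a prime $\rho$ between $n^{1/3}$ and $2n^{1/3}$, and a power of two $w$ between $\log^2n$ and $2\log^2n$. Put $t=\lfloor\sqrt\rho\rfloor$.

We use the coloured set $J=J_0\cup J_1$, where

- $J_0$ consists of the four special elements and the elements $(p,i,\alpha)$ of colour $p$, for $0\le i\le104$ and $\alpha\in\mathbb Z_\rho$;
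- $J_1$ consists of further elements $[p,\alpha,\beta]$ of colour $p$, for $\alpha,\beta\in\mathbb Z_\rho$.

For $j=[p,\alpha,\beta]$ put
$$r_j=\sum_{i=0}^{104}(-1)^iu_{(p,i,\alpha+i\beta)}.$$
Then $u_j-r_j\in\Lambda(J)$. The supports of the $r_j$ have size 105 and pairwise share at most one element. Each element lies in at most $\rho$ of them.

Fix $T\subseteq J_1$ with $|T|=t$. Choose $\kappa\in[46w,46w+5]$ so that 6 divides $n-1-\kappa-\ell|J|$. Independently and uniformly, choose subsets $M_j$ of $\{1,\dots,\kappa\}$ for $j\in J$ and subsets $H_j$ of $J_0$ for $j\in T$. With probability tending to 1, conditions (M1), (M2) and the following hold.

**(M3)** Let $(\mu,\eta)\in\{0,1\}^\kappa\times\{0,1\}^{J_0}$ be nonzero, with at most $\log n$ ones in $\eta$. Then the number of $j\in T$ for which $\mu(M_j)+\eta(H_j)$ is odd differs from $t/2$ by at most $5\sqrt{wt}$.

To see this, recall Hoeffding's inequality: a sum of $k$ independent 0/1 variables deviates from its mean by more than $\tau$ with probability at most $2e^{-2\tau^2/k}$. Each of the $n^{O(1)}$ conditions in (M1) and (M2) fails with probability $e^{-\Omega(w)}$. For (M2), condition on $M_j$ and $M_k$; each element of $Z_{jk}$ then avoids $M_i\cup M_{i'}$ independently with probability at least $1/4$. In (M3) there are at most $e^{34w}$ pairs, each failing with probability at most $2e^{-50w}$. We fix a choice satisfying all three conditions.

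**Coordinates on the coset.** For $z\in C(J)$ let

$$z'=z-\sum_{j\in J_1}z_j(u_j-r_j)\in C(J_0). \tag{4}$$

Obtain $\theta(z)\in\mathbb Z^{J_0}$ from $z'$ by replacing each special coordinate $p$ by $(z'_p+z'(R_p)+z'(R)-1)/2$, and one fixed coloured coordinate by $z'(R)/3$. The map $z'\mapsto\theta(z)$ is an affine bijection from $C(J_0)$ to $\mathbb Z^{J_0}$. Define $s=\Phi(z)$ by

$$s_j=\begin{cases}\theta(z)_j,& j\in J_0,\\ z_j,& j\in J_1\setminus T,\\ z_j+\sum_{i\in H_j}\theta(z)_i,& j\in T.\end{cases}$$

Then $\Phi:C(J)\to\mathbb Z^J$ is an affine bijection. If $\|z\|_1\le52$, then $\|\theta(z)\|_1=O(1)$, so $\Phi(z)$ has bounded entries and is admissible.

**Hubs.** There is one *hub* $g$ for each variable $\xi_g$ of Section 2.2, and one extra hub $o$. The $t$ hubs $d_{j,0}$, $j\in T$, are called *heavy*. Write

$$W(\xi)=\Phi^{-1}(\sigma(\xi))=b+\sum_{g\ne o}\xi_g\omega_g,\qquad \omega_o=-2b-\sum_{g\ne o}\omega_g .$$

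Then $b\in C(J)$, and $\omega_g\in\Lambda(J)$ for every hub $g$.

We need a bound on these vectors. As affine functions of $s$, the coordinates $z_j$ ($j\in T$) and those of $z'$ have absolute coefficient sum $O(\rho)$. By (4), the coordinates $z_j$ ($j\in J_0$) have absolute coefficient sum $O(t\rho)$. All other coordinates satisfy $z_j=s_j$. Each $\sigma_j$ has absolute coefficient sum $O(w)$, including its constant term. Since $|J_0\cup T|=O(\rho)$,

$$\sum_g|(\omega_g)_j|=O(wt\rho)=o(\rho^2)\quad(j\in J),\qquad \sum_g\|\omega_g\|_1=O(wt\rho^2)=O(n^{5/6}\log^2n). \tag{5}$$

The next lemma splits the $\omega_g$ into almost disjoint vectors. This is what makes the coefficients $0,\pm1$.

**Lemma 2.5.** *There is a set $L$ of leaves such that hubs and leaves number $n$ in total, and each $v\in L$ has a colour, a hub $g(v)$ and a vector $h_v\in\{0,\pm1\}^J$ with the following properties.*

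(i) *$u_v+h_v\in\Lambda(J\cup L)$ for each leaf $v$.*

(ii) *$\sum_{v:\,g(v)=g}h_v=\omega_g$ for each hub $g$.*

(iii) *The supports of the $h_v$ have between 9 and 13 elements, and pairwise share at most one.*

(iv) *All but $O(n^{5/6}\log^2n)$ of the leaves are divided equally among the heavy hubs.*

**Proof.** Write each $\omega_g$ as a sum of $\|\omega_g\|_1$ signed unit vectors, called *tasks*. A *bundle* consists of a head leaf, which may carry a task, and some helper leaves, as follows.

| Task of the head | Helpers | Colours in the bundle |
|---|---|---|
| $-u_j$, $j$ coloured | 0 | the colour of $j$ |
| $+u_j$, $j$ coloured | 4 | all the colour of $j$ |
| $\pm u_p$, $p$ special | 2 | the three colours other than $p$ |
| none (an *idle* bundle) | 5 | all colour 1 |

An arc goes from the head to each helper and has the helper's colour.

For each hub, list four idle bundles. Then, for each of its tasks, list the bundle of that task followed by two idle bundles. Further idle bundles will be appended below. Read the list of leaves cyclically, and add arcs of colour 1 from each leaf to the leaves 6, 7, 8 and 9 places later. No two arcs join the same pair of leaves, and no arc joins two leaves with tasks.

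Each arc will be labelled by an element of $J_1$ of the arc's colour. Define $h_v$ as the task of $v$, if any, plus the unit vectors of the labels of its outgoing arcs, minus those of its incoming arcs. For any such labelling (ii) holds, because the arcs cancel. So does (i): the eight cyclic arcs at $v$ contribute nothing to the colour sums, and the rest is read off from the table.

By (i) and (ii), $\sum_{g(v)=g}u_v\in\Lambda$. Hence the number of leaves of each hub is divisible by 3 and by 2. By (5), only $O(n^{5/6}\log^2n)$ vertices have been used so far. By the choice of $\kappa$, the number still missing is divisible by 6. Supply them as idle bundles, spread as evenly as possible over the heavy hubs. This gives (iv).

It remains to label the arcs, one at a time. Say that a leaf *holds* the index of its task and the labels already given to its arcs. When labelling an arc $vv'$, forbid all elements held by any leaf that equals $v$ or $v'$, is adjacent to one of them, or holds an element in common with one of them. Among the other elements of $J_1$ of the right colour, take one used on the fewest arcs.

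As long as each element is used on $O(\rho)$ arcs, (5) shows that it is held by $o(\rho^2)$ leaves. Then $o(\rho^2)$ elements are forbidden and at least $\rho^2/2$ are available. There are at most $7n$ arcs, so the chosen element has been used at most $14n/\rho^2\le14\rho$ times. Thus the process runs to completion.

By the rule, no leaf receives an element twice, adjacent leaves share only the label of their arc, and nonadjacent leaves share at most one element. Each leaf ends up holding between 9 and 13 elements, which proves (iii). □

### 2.4. Proof of the theorem

Let $V$ be the set of hubs and leaves. Put

$$c_v=u_v+h_v\quad(v\text{ a leaf}),\qquad c_g=-\sum_{g(v)=g}u_v=\omega_g-\sum_{g(v)=g}c_v\quad(g\text{ a hub}).$$

These $n$ vectors lie in $\Lambda(J\cup L)$ and sum to $-2b$. The inner product of any two of them lies in $\{0,\pm1\}$. Indeed, it is $0$ for two hubs, it is $0$ or $-1$ for a hub and a leaf, and for two leaves we use Lemma 2.5(iii).

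Let $Y=\{y\in\{0,1\}^V:y_o=0\}$. For $y\in Y$, let $\xi$ be its restriction to the hubs other than $o$. Call $e_v=y_v-y_{g(v)}$ the *defect* of the leaf $v$. Define

$$z(y)=\tfrac12\sum_{v\in V}(2y_v-1)c_v=W(\xi)+\sum_{v\in L}e_vc_v,\qquad F(y)=\|z(y)\|^2-4 .$$

Since $z(y)\in C(J\cup L)$, Lemma 2.2(i) gives $F\ge0$ on $Y$.

For a short $z\in C(J\cup L)$ put $\hat z=z-\sum_{v\in L}z_vc_v\in C(J)$. Then $\|\hat z\|_1\le4\cdot13=52$, so $\Phi(\hat z)$ is admissible. Moreover,

$$z(y)=z\iff \xi\in X(\Phi(\hat z))\ \text{ and }\ e_v=z_v\text{ for all }v\in L. \tag{6}$$

In particular $F$ has zeros: take a short $z\in C(J)$ and all defects zero.

**Lemma 2.6.** *A quadratic $f$ that vanishes at all zeros of $F$ in $Y$ agrees on $Y$ with a multiple of $F$.*

**Proof.** *No defects.* Let $f_0(\xi)$ be the value of $f$ when all defects are zero. By (6), $f_0$ vanishes on $X(\Phi(z))$ for each short $z\in C(J)$. Fix one such vector and let $s^0$ be its image under $\Phi$. Lemma 2.4(i) gives $f_0=\sum_j(\sigma_j-s_j^0)\lambda_j$ on binary vectors.

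For any other image $s$ of a short vector, the affine function $\sum_j(s_j-s^0_j)\lambda_j$ vanishes on $X(s)$. By Lemma 2.4(ii), it is an affine function of $\sigma(\xi)$. The differences $s-s^0$ span $\mathbb R^J$, because by Lemma 2.2(iii) no hyperplane contains all short vectors. So every $\lambda_j$ is an affine function of $\sigma(\xi)$.

Hence $f_0$ is a quadratic in $W(\xi)$, and this quadratic vanishes on the short vectors. By Lemma 2.2(iii), we may subtract a multiple of $F$ and assume $f_0=0$. Since $e_v^2=e_v(1-2y_{g(v)})$, we can then write

$$f=\sum_{v\in L}e_v\lambda_v(\xi)+\sum_{\{v,v'\}\subseteq L,\ v\ne v'}\beta_{vv'}e_ve_{v'}$$

on $Y$, with affine functions $\lambda_v$.

*One defect.* Fix a leaf $v$ with hub $g$. For every short $z\in C(J\cup\{v\})$ with $z_v=1$, the function $\lambda_v$ vanishes on the points of $X(\Phi(\hat z))$ with $y_g=0$. Such points exist by Lemma 2.4(iii).

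Applying Lemma 2.4(ii) to one such $z$ gives $\lambda_v=\gamma y_g+\psi(W(\xi))$ with $\psi$ affine, where we take $\gamma=0$ if $g=o$. Then $\psi(\hat z)=0$ for all such $z$. The vectors $\hat z=(z-u_v)-h_v$ affinely span $\mathbb R^J$ by Lemma 2.2(ii), so $\psi=0$. If $g\ne o$, Lemma 2.4(iii) and (6) provide a point $y$ with $z(y)=-z$ and $y_g=1$, whence $\gamma=0$. Thus $\lambda_v=0$.

*Two defects.* For distinct leaves $v,v'$, let $p$ be the colour of $v$ and let $j\in J$ have the colour of $v'$. By (3), the vector $z=u_v+u_{v'}+u_j+u_p$ is short. By Lemma 2.4(iii), some point of $X(\Phi(\hat z))$ has $y_{g(v)}=y_{g(v')}=0$. It extends to a zero of $F$ whose only nonzero defects are $e_v=e_{v'}=1$. Hence $\beta_{vv'}=0$. □

**Lemma 2.7.** *Two distinct zeros $y,y^*\in Y$ of $F$ differ in $n/2+O(n^{11/12}\log n)$ coordinates.*

**Proof.** Let $z=z(y)$ and $z^*=z(y^*)$, and let $m,m^*$ be the message bits. The vector $\zeta=z-z^*$ has at most 8 nonzero entries, and $\hat\zeta=\hat z-\hat z^*$ has at most 104. We claim that

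$$(m,\theta(\hat z))\not\equiv(m^*,\theta(\hat z^*))\pmod 2. \tag{7}$$

Suppose otherwise. Then $m=m^*$. By (4) and the bijectivity of $z'\mapsto\theta(z)$,

$$\hat\zeta|_{J_0}+\sum_{j\in J_1}\hat\zeta_jr_j\in2\Lambda .$$

If some $\hat\zeta_j$ with $j\in J_1$ were odd, $\hat\zeta_jr_j$ would have 105 odd entries. Each of the at most 103 other nonzero entries of $\hat\zeta$ affects at most one of them, so the displayed vector would have an odd entry. Hence all these $\hat\zeta_j$ are even, and $\hat\zeta\in2\Lambda$ by (4).

The same argument applies to $\hat\zeta=\zeta|_J-\sum_{v\in L}\zeta_vh_v$, by Lemma 2.5(iii). It shows that all $\zeta_v$ are even, and so $\zeta\in2\Lambda$. Therefore the midpoint of $z$ and $z^*$ lies in $C$. By Lemma 2.2(i) and strict convexity, $z=z^*$. Now (6) and $m=m^*$ give $y=y^*$, a contradiction. This proves (7).

For $j\in T$, the value of the heavy hub $d_{j,0}$ in $y$ is the parity of
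$$m(M_j)+\sum_{i\in H_j}\theta(\hat z)_i+\hat z_j.$$
The vectors $\theta(\hat z)$, $\theta(\hat z^*)$ and $\hat\zeta$ have $O(1)$ nonzero entries. By (7) and (M3), the points $y$ and $y^*$ differ on $t/2+O(\sqrt{wt})$ heavy hubs.

In each of the two points, all but at most four leaves agree with their hubs. By Lemma 2.5(iv), the number of differing coordinates is
$$n/2+O\bigl(n\sqrt{w/t}+n^{5/6}\log^2n\bigr)=n/2+O(n^{11/12}\log n).\qquad\square$$

**Proof of Theorem 2.1.** Fix a zero $y^0\in Y$ of $F$ and define

$$\bar c_v=(2y_v^0-1)c_v,\qquad a_{vv'}=-\bar c_v^{\,\mathrm T}\bar c_{v'}\in\{0,\pm1\},\qquad a_0=a(E).$$

For $S\subseteq V\setminus\{o\}$, let $y^S$ arise from $y^0$ by flipping the coordinates in $S$. Put $A=\sum_{v\in S}\bar c_v$ and $B=\sum_{v\notin S}\bar c_v$. Then

$$F(y^S)=\tfrac14\|B-A\|^2-\tfrac14\|B+A\|^2=-A^{\mathrm T}B=a(\delta(S)). \tag{8}$$

By complementation, $a(\delta(S))\ge0$ for all $S\subseteq V$. Call $S$ *null* if equality holds. By Lemma 2.7 there is $\varepsilon_n=O(n^{-1/12}\log n)$ such that

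$$\bigl|\,|S\triangle S'|-n/2\,\bigr|\le\varepsilon_nn \tag{9}$$

for all null sets $S,S'$ that are neither equal nor complementary.

A clique partition $x$ with cliques $S_1,\dots,S_k$ satisfies
$$a_0-a^{\mathrm T}x=\tfrac12\sum_ia(\delta(S_i)).$$
So the inequality is valid, and $x$ is a root exactly when all its cliques are null. Taking $S'=\emptyset$ in (9) shows that every clique of a root has at least $(\frac12-\varepsilon_n)n>n/3$ vertices. This proves (i), and also $a\ne0$.

The roots given by null sets $S$ and $S'$ differ exactly on the edges of $\delta(S\triangle S')$. They therefore induce the same partition on a set $U$ only if $U$ lies in $S\triangle S'$ or in its complement. So (9) gives (ii) and (iii).

Finally, let $\tilde a^{\mathrm T}x=\tilde a_0$ hold for all roots. Then $\tilde a_0=\tilde a(E)$, and $\tilde a(\delta(S))=0$ for all null sets $S$. The map $y^S\mapsto\tilde a(\delta(S))$ is a quadratic on $Y$. By Lemma 2.6 and (8), there is a scalar $\gamma$ such that $\tilde a-\gamma a$ vanishes on all cuts. The cuts span $\mathbb R^E$, so $\tilde a=\gamma a$. This proves the facet property, both for $P(K_n)$ and for the cut cone. □

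## 3. The limits of covering and lifting

For comparison, consider a family to which the covering theorem does apply.

**Example 3.1.** Take a 2-partition inequality [1,8] on $K_n$, given by disjoint sets $S$ and $S'$ with $1\le|S|<|S'|$. A matching of $S$ into $S'$ is a root. Adding an unmatched vertex of $S'$ to a matched pair gives another root. The two agree outside one vertex and differ on two edges, and the triangle in which they differ is a piece.

For the facets of Theorem 2.1, part (ii) excludes any comparison of roots that agree outside a set of fewer than $(\frac12-\varepsilon_n)n$ vertices. Allowing large pieces does not help either.

**Theorem 3.2.** *Let $a^{\mathrm T}x\le a_0$ be the inequality of Theorem 2.1, with $n$ sufficiently large, and let $D$ be any proper subset of $E$.*

(i) *The face of $P(V,D)$ defined by $\sum_{e\in D}a_ex_e\le a_0$ is empty or has dimension at most $|D|-(n-2)$.*

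(ii) *$D$ is not a piece.*

**Proof.** (i) Choose an edge $\{i,j\}\notin D$. A clique partition in the face is a root separating $i$ from $j$, so it has exactly two cliques. Hence it satisfies $x_{ik}+x_{jk}=1$ for all $k\ne i,j$, where variables outside $D$ are read as zero. If the face is nonempty, these $n-2$ equations have nonempty, pairwise disjoint supports in $D$. They are therefore independent.

(ii) Suppose that $D$ is a piece. If $V(D)=V$, its residual is 0 and its load is $a_0$, contradicting (i).

Otherwise, fix a clique partition of $V\setminus V(D)$ that attains the residual. Combined with any clique partition of $(V(D),D)$ that attains the load, it gives a root. This root has at most two cliques, so $V(D)$ is one of them. Thus the load is attained at only one point of $P(V,D)$. But $D$ contains all edges of a clique on more than $n/3$ vertices, so a single point is not a facet. □

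By (ii), the covering theorem cannot be applied to this inequality, whatever facets are admitted as building blocks. Theorem 2.1, Corollary 2.11 and Lemma 2.12 of [1] each start from a facet of a subgraph with the same coefficients and right-hand side. By (i), no proper subgraph provides one. The same holds for any sequential or simultaneous lifting of edge variables fixed at zero.

It remains to show that roots cannot be kept further apart. This is Plotkin's argument.

**Proposition 3.3.** *For $n\ge3$, every facet of $P(K_n)$ has two distinct roots that differ on at most $|E|/2+1$ edges.*

**Proof.** Put $k=|E|$ and choose $k$ distinct roots. Each edge distinguishes at most $k^2/4$ of the $\binom k2$ pairs of roots. The average pair therefore differs on at most $k^2/(2(k-1))\le k/2+1$ edges. □

**Corollary 3.4.** *The maximum, over all facets of $P(K_n)$, of the least Hamming distance between two roots is $(\frac12+o(1))\binom n2$. The same holds for the maximum over facets with left-hand side coefficients in $\{0,\pm1\}$.*

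**Proof.** Combine Theorem 2.1(iii) with Proposition 3.3. □
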